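# Limits of Few-Query Certificates for Exact KV Cache Compilation

Claude

*Autonomous unpublished manuscript*

## Abstract

Two protected queries can prove that a group of key value (KV) entries has no exact one-slot replacement. We study how far such certificates extend to $m$ slots, for one dot-product attention head in exact real arithmetic. Suppose first that the queries are linearly independent, or that positive replacement weights may be chosen freely. If every $2m+2$ queries admit $m$ slots, then the whole set admits $2m-1$. No larger subset size improves this bound: for every $h$, some set needs $2m-1$ slots although every $h$ of its queries admit $m$. Now fix the key dimension $d$ and allow dependent queries. Every set that excludes $m$ slots then has a subset of size $2^{O(m^2d^5)}$ that does so too. Exponential size is unavoidable. If $N=d-\lfloor m/2\rfloor>m$, there are sets that need arbitrarily many slots although every subset of fewer than $\binom Nm$ queries admits $m$. These are worst-case results on constructed instances.

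## 1 Introduction

Query-aware compaction replaces a long KV cache by a few synthetic slots fitted to reference queries (Tian et al., 2026; Zweiger et al., 2026). When a fit fails, either the optimizer or the slot budget may be responsible. Anonymous (2026) separates these causes with small algebraic certificates. Each protected query defines a ray of feasible values, and two disjoint rays exclude one slot. Under a rank condition, $m+1$ rays exclude $m$ slots.

Small certificates are sound, but their completeness is a separate question. The rank condition can fail, and that paper proves that it fails for the full query set of each of its whole-prefix windows. We ask whether an infeasible budget always has a small infeasible subset of queries. When it does not, we ask how far small subsets can underestimate the slot count.

The answer depends on whether keys restrict the replacement weights. For linearly independent queries they do not. Small subsets then lose at most a factor of two, and no bounded subset size removes the loss for $m\ge2$. For keys of fixed dimension, complete certificates of bounded size exist. Until that size becomes exponential, however, subsets need not give any approximation.

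- We determine the worst-case gap for free weights and for independent queries. If all subsets of size $h\ge2m+2$ admit $m$ slots, the largest possible count is exactly $2m-1$.
- We show that the worst-case certificate size in key dimension $d\ge3$ lies between $2^{\min(m,\lfloor d/3\rfloor)}$ and $2^{O(m^2d^5)}$. The lower bound holds with an unbounded slot gap.
- We give a greedy certificate that needs no rank hypothesis. Under an independence condition, it also determines the whole-prefix minimum left open by Anonymous (2026).

## 2 Related work

Exact KV lower bounds are closest to our question. We use the ratio identity and ray characterization of Anonymous (2026). Usami et al. (2026) use an affine-rank bound to exclude 16 slots with 17 queries. They also prove exponential slot lower bounds for head fusion. Coreset and minimax results bound the slots needed for approximation (Liberty et al., 2026; Haverbeck et al., 2026). We know of no earlier bounds on the number of queries that a complete $m$-slot certificate needs.

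Geometric transversal theory studies related local tests. Line transversals to planar convex sets have no Helly number (Santaló, 1940), and our two-slot example is a ray version of that phenomenon. Later work relaxes the number of transversals (Alon & Kalai, 1995; Cheong et al., 2024), whereas we relax their dimension. Our general example uses a higher-dimensional form of the doubly ruled surfaces that appear in Cheong et al. For full projective lines in place of rays, the subspace theorem of Lovász (1977) gives complete certificates of size $\binom{m+2}2$. The gap in Section 3 therefore comes from the positivity of attention weights.

Helly theorems also exist for equations. Polynomials of bounded degree span a finite-dimensional space, which bounds the size of a minimal infeasible system (Deza & Frankl, 1987). Exponential sums with free keys lie in no such space. Sontag (2002) shows that a few generic experiments identify an analytic model, but protected queries need not be generic. Our upper bound combines the intersection procedure of Stückrad & Vogel (1982) with estimates based on fewnomial theory (Khovanskii, 1991; Zell, 1999; 2005).

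Table 1 summarizes what a successful subset test implies.

**Table 1:** Worst-case count when every subset of at most $h$ queries admits $m$ slots. Here $N=d-\lfloor m/2\rfloor>m$, and $C$ is an absolute constant.

| Setting | Subset size | Count of the full set |
|---|---|---|
| Free weights or independent queries | $h\le m$ | unbounded |
| Free weights or independent queries | $h=m+1$ | $2m$ |
| Free weights or independent queries | $h\ge2m+2$ | $2m-1$ |
| Shared keys in dimension $d$ | $h<\binom Nm$ | unbounded |
| Shared keys in dimension $d$ | $h\ge2^{Cm^2d^5}$ | $m$ |

## 3 Certificates with free weights

### 3.1 Setting and ray cones

We consider one KV head with weights $e^{\langle q,\mathbf k\rangle}$, keys in $\mathbb R^d$, and values in $\mathbb R^{d_v}$. Every query in a finite protected set $\mathcal R$ sees a group $S$ of entries. It also sees an unchanged complement, which may depend on the query. For query $r$, let $O_r$ be the original output, $Z_r$ the normalizer, and $p_{ri}$ the attention probabilities. Put

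$$D_r=\sum_{i\in S}p_{ri}(v_i-O_r).$$

We replace $S$ by slots with values $c_j$ and positive weights $y_{rj}$. By Theorem 1 of Anonymous (2026), output $r$ is preserved exactly when

$$\sum_j y_{rj}(c_j-O_r)=Z_rD_r. \tag{1}$$

The *score-relaxed count* $m^\star(\mathcal R)$ is the least positive number of slots that preserves all outputs with arbitrary positive weights. The *physical count* $m^{\rm key}(\mathcal R)$ also requires $y_{rj}=e^{\langle q_r,\mathbf k_j\rangle}$ for shared keys. The counts agree for linearly independent queries, because the equations $\langle q_r,\mathbf k_j\rangle=\log y_{rj}$ are then solvable.

A set *admits* $m$ slots if its count is at most $m$. A *certificate against $m$ slots* is a subset of $\mathcal R$ that does not admit them. Passing to a subset leaves the original cache unchanged.

It is convenient to turn rays into cones. Define

$$\bar O_r=(O_r,1),\qquad \bar D_r=(D_r,0),\qquad C_r=\{\alpha\bar O_r+\beta\bar D_r:\alpha,\beta>0\},\qquad P_r=\operatorname{span}C_r.$$

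We call the last coordinate the *height*. It is positive on $C_r$, so $0\notin C_r$. Theorem 4 of Anonymous (2026) becomes

$$m^\star(\mathcal R)=\min\{\dim V: V\text{ is a linear subspace meeting every }C_r\}. \tag{2}$$

### 3.2 From two queries to a greedy certificate

A greedy selection brackets the count. Start with $V_0=\{0\}$. While some cone misses $V_{i-1}$, select such a query $r_i$ and put $V_i=V_{i-1}+P_{r_i}$.

**Proposition 1 (Greedy certificate).** *The first $i$ selected queries have score-relaxed count $i$. If selection stops after $b$ steps, then*

$$b\le m^\star(\mathcal R)\le\dim V_b\le2b.$$

*Proof.* Every vector in $C_{r_i}$ lies outside $V_{i-1}$, which contains the earlier cones. Any choice of one vector from each selected cone is therefore linearly independent. At termination, $V_b$ meets every cone. Apply Equation 2. ∎

This is the maximal-matching bound for vertex cover, adapted to cones. Unlike the rank certificate, it does not require the planes $P_{r_i}$ to be independent. That difference matters when $S$ is a whole prefix, $T$ steps are protected, and $g$ query heads share the KV head.

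**Corollary 2 (Whole-prefix minimum).** *Suppose the complements consist of appended tokens with values $v_1^{\rm new},\dots,v_T^{\rm new}$, and let $W$ be the span of the vectors $(v_s^{\rm new},1)$. If the $Tg$ vectors $\bar O_r$ are linearly independent modulo $W$, then $m^\star=Tg$. If the queries are also linearly independent, then $m^{\rm key}=Tg$.*

*The first hypothesis holds for almost all values when $T(g+1)\le d_v+1$ and the matrix of attention probabilities on the prefix has full row rank.*

Under these conditions, the $Tg$-slot compiler of Anonymous (2026) is optimal. Appendix A.1 gives the proof.

### 3.3 The exact certificate gap

Larger subsets improve the greedy guarantee by exactly one slot. Let $G(m,h)$ be the supremum of $m^\star(\mathcal R)$ over all instances, in all dimensions, in which every subset of at most $h$ queries has score-relaxed count at most $m$.

**Theorem 3 (Exact certificate gap).** *For $m,h\ge1$,*

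$$G(m,h)=\begin{cases}\infty,&h\le m,\\ 2m,&h=m+1,\\ 2m-1,&h\ge2m+2.\end{cases}$$

*For the remaining $h$, the value is $2m-1$ or $2m$. The same statements hold for physical counts of linearly independent queries.*

*For $m,h\ge2$, there is a whole-prefix instance with $(h+1)\binom m2$ orthonormal queries and $d_v=2m-1$ that needs $2m-1$ slots, although every $h$ of its queries admit $m$.*

The upper bound examines the case in which greedy selection returns $m$ independent planes. If their sum has no hyperplane meeting all cones, the subset tests force a tensor-product structure on the cones. Helly's theorem for inner products on $\mathbb R^2$ then produces such a hyperplane. The lower bound uses the same structure: a circle of $m$-dimensional subspaces is available, and each query excludes only a short arc. Appendices A.2 and A.3 give both arguments.

The case $m=2$ shows how quickly small certificates become incomplete. For every $n\ge3$, some $n$ queries need three slots, while removing any one of them leaves a set that admits two.

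## 4 Certificates with shared keys

Dependent queries can make the gap unbounded.

**Theorem 4 (Exponential barrier).** *Let $m\ge1$ and $N=d-\lfloor m/2\rfloor>m$. For every $M$, there is a finite instance with key dimension $d$, scalar values, and a one-token complement such that:*

1. *every subset of fewer than $\binom Nm$ queries has physical count at most $m$;*
2. *the full set has physical count greater than $M$, even if replacement slots may carry logit biases.*

For $d=128$ and $m=16$, the threshold is $\binom{120}{16}>10^{19}$.

The construction places queries on analytic curves through one point. There are $\binom Nm$ small caches, each wrong on a different single curve. A cache that is correct on all the curves would have an impossible Taylor coefficient at their common point. Appendix A.4 gives the construction and reduces the curves to a finite set.

Fixed key dimension nevertheless guarantees complete certificates.

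**Theorem 5 (Complete certificates).** *There is an absolute constant $C$ with the following property. In key dimension $d$, every finite protected set with physical count greater than $m$ has a subset of at most $2^{Cm^2d^5}$ queries with physical count greater than $m$.*

The bound does not depend on the prefix length, the number of queries, the value dimension, or any norm. The proof, in Appendix A.5, treats candidate caches as hypersurfaces and queries as points. Each intersection step lowers the dimension while retaining a controlled fraction of the points.

The two theorems bound the worst-case certificate size from both sides. Let $H(m,d)$ be the least size that always suffices. For $d\ge3$, apply Theorem 4 with budget $\min(m,\lfloor d/3\rfloor)$ and $M=m$ to obtain

$$2^{\min(m,\lfloor d/3\rfloor)}\le H(m,d)\le2^{Cm^2d^5}.$$

## 5 Discussion

Query rank decides how much a subset test can guarantee. With independent queries, Proposition 1 computes a lower bound and an exact cache whose sizes differ by at most a factor of two. With dependent queries, exact fits may exist on every subset of exponential size while the full set is far beyond the budget. Theorems 3 and 5 are consistent because the key dimension in Theorem 3 grows with $h$.

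The results concern exact equality on every query. Each small cache in Theorem 4 is correct on all curves but one, so the theorem does not conflict with average-error guarantees. Its protected sets are large and nongeneric, and we do not bound its original values. We make no claim about numerical tolerances, soft-capped keys, or certificates other than query subsets. We have not tested Corollary 2 on model activations.

Two quantitative questions remain. Theorem 3 leaves a one-slot uncertainty for $m+2\le h\le2m+1$. For fixed $m$, Theorem 4 gives $H(m,d)=\Omega(d^m)$, and we do not know whether the true growth in $d$ is polynomial.

## 6 Conclusion

The two-query certificate has no small complete extension to general slot counts. For independent queries, subsets of bounded size that admit $m$ slots can guarantee $2m-1$ and no fewer. For arbitrary queries in fixed dimension, complete certificates exist but can be exponentially large.

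## A Complete proofs

Appendix A.1 proves Corollary 2. Appendices A.2 and A.3 prove Theorem 3, and Appendices A.4 and A.5 prove Theorems 4 and 5.

### A.1 The whole-prefix minimum

Let $p'_{rs}\ge0$ be the probability that query $r$ assigns to appended token $s$. The weighted deviations from $O_r$ sum to zero over all visible entries. Hence

$$\bar D_r=\sum_s p'_{rs}\big(\bar O_r-(v_s^{\rm new},1)\big),$$

as in Proposition 10 of Anonymous (2026). Modulo $W$, every vector in $C_r$ is therefore a positive multiple of $\bar O_r$. Under the independence hypothesis, any choice of one vector per cone is independent. Equation 2 gives $m^\star=Tg$, and independent queries give the same physical count.

For the last assertion, fix the queries and keys. Full row rank makes the linear map from all values to $(O_1,\dots,O_{Tg},v_1^{\rm new},\dots,v_T^{\rm new})$ surjective. Since $T(g+1)\le d_v+1$, these points are affinely independent for almost all values. ∎

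### A.2 The upper bounds in Theorem 3

If every $m+1$ queries admit $m$ slots, greedy selection stops within $m$ steps. Proposition 1 gives $G(m,m+1)\le2m$.

Now assume that every set of at most $2m+2$ queries admits $m$ slots. Let $V$ be the final greedy subspace. We are done unless $\dim V=2m$. In that case, after relabeling,

$$V=P_1\oplus\dots\oplus P_m,\qquad\dim P_i=2.$$

Let $\pi_i:V\to P_i$ be the projections. Suppose, for a contradiction, that every hyperplane of $V$ misses some cone.

A *solution* for a set $F$ of queries is a tuple of lines $\ell_i\subset P_i$ through the origin whose sum meets every cone indexed by $F$. Every $F$ with $|F|\le m+2$ has a solution. Indeed, some subspace of dimension at most $m$ meets all cones indexed by $F\cup\{1,\dots,m\}$. It contains a nonzero vector of each $P_i$, so these vectors span it.

We use the following observation twice.

**(∗)** *There is no set $F$ with $|F|\le m$, together with lines $\ell\subset P_i$ and $\ell'\subset P_j$, such that every solution for $F$ has $\ell_i=\ell$ or $\ell_j=\ell'$.*

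Here $i=j$ and $\ell=\ell'$ are allowed. To prove (∗), add to $F$ one query whose cone misses the hyperplane $\pi_i^{-1}(\ell)$ and one whose cone misses $\pi_j^{-1}(\ell')$. The enlarged set has a solution. The sum of its lines lies in one of the two hyperplanes, which is impossible.

**Step 1: every projection has rank zero or two.** Fix $r$ and put $E=P_r\cap V$. This space is nonzero because $C_r$ meets $V$. Suppose that $\pi_i|_E$ has rank one.

The sum of any solution for $\{r\}$ contains a nonzero $y\in E$. If $\pi_i y\ne0$, then $\ell_i=\pi_iE$. Otherwise $y$ spans the kernel of $\pi_i|_E$. That kernel is a fixed line, so it has a nonzero image under some fixed $\pi_j$, and this image must equal $\ell_j$. These alternatives contradict (∗).

Thus every $\pi_i|_E$ has rank zero or two, and at least one has rank two. In particular, $P_r$ is a plane contained in $V$. Call the set of indices with rank two the *support* of $r$. For $i,j$ in this support, define the isomorphism

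$$T^r_{ij}=\pi_j\circ(\pi_i|_{P_r})^{-1}:P_i\to P_j.$$

Every solution for $\{r\}$ satisfies $\ell_j=T^r_{ij}\ell_i$.

**Step 2: the planes have a tensor-product form.** Join two indices when they lie in a common support, and let $I$ be a connected component of this graph. Each support is contained in $I$ or disjoint from it. Choose a spanning tree of $I$ and one query for each tree edge. These queries form a set $F$ with $|F|\le m-1$.

Identify the planes $P_i$, $i\in I$, with $\mathbb R^2$ so that the tree isomorphisms become identities. In every solution for $F$, the lines $\ell_i$ with $i\in I$ then equal one line $\ell$.

Let $r$ have support in $I$, and let $i,j$ belong to that support. In every solution for $F\cup\{r\}$, the line $\ell$ is an eigenline of $T^r_{ij}$. A nonscalar $2\times2$ matrix has at most two eigenlines, so (∗) forces $T^r_{ij}$ to be scalar.

Write $\bigoplus_{i\in I}P_i=\mathbb R^2\otimes\mathbb R^I$. We have shown that $P_r=\mathbb R^2\otimes p_r$ for some $p_r\neq0$. Hence

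$$\bar O_r=a_r\otimes p_r,\qquad \bar D_r=b_r\otimes p_r,$$

where $a_r,b_r\in\mathbb R^2$ are linearly independent.

**Step 3: one inner product makes every pair $a_r,b_r$ obtuse.** For each $r$ supported in $I$, let

$$\mathcal K_r=\{B=B^\top\succ0:\operatorname{tr}B=1,\ a_r^\top Bb_r<0\}.$$

These are finitely many convex subsets of an affine plane. Take any three of the queries and a solution for their union with $F$. Its common line $\ell$ contains a strictly positive combination of $a_r$ and $b_r$ for each of the three. A unit normal $\nu$ to $\ell$ therefore satisfies $\langle\nu,a_r\rangle\langle\nu,b_r\rangle<0$.

For small $\delta>0$, the matrix $(\nu\nu^\top+\delta\,\mathrm{Id})/(1+2\delta)$ lies in all three sets. Helly's theorem gives one matrix $B$ in every $\mathcal K_r$.

**Step 4: a hyperplane meets every cone.** On $\mathbb R^2\otimes\mathbb R^I$, the height has the form $u\otimes p\mapsto\det(u,Lp)$ for a linear map $L:\mathbb R^I\to\mathbb R^2$. Since $\bar D_r$ has height zero and $\bar O_r$ has height one, $Lp_r=\gamma_rb_r$ with $\gamma_r\ne0$.

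Define a linear functional on $V$ by $\varphi(u\otimes p)=u^\top BLp$ and by $\varphi=0$ on $P_i$ for $i\notin I$. For $r$ supported in $I$,

$$\varphi(\bar O_r)\,\varphi(\bar D_r)=\gamma_r^2(a_r^\top Bb_r)(b_r^\top Bb_r)<0.$$

Thus $\varphi$ is nonzero and its kernel meets these cones. The kernel contains every other cone. This is the required contradiction, so $m^\star\le2m-1$. ∎

### A.3 The examples in Theorem 3

**Realization.** Every finite list of pairs $(O_r,D_r)$ gives the cones of a whole-prefix instance. Use the query $q_r=e_r$ at step $r$. Give the appended tokens zero keys, and choose their values so that the first $r$ have mean $O_r-D_r$.

Take the prefix values to be the vertices of a simplex whose interior contains all points $O_r+D_r$. Let $\lambda_{rj}>0$ be the barycentric coordinates of these points. Give prefix key $j$ the coordinates $\log(r\lambda_{rj})$.

For query $r$, the prefix and complement both have mass $r$. The output is $O_r$ and the signed contribution is $D_r/2$, which defines the same cone. The queries are orthonormal, so the two counts agree on every subset. It therefore suffices to construct generators $\bar O_r,\bar D_r$ with heights one and zero for some linear height functional.

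**The case $h\le m$.** Take arbitrarily many affinely independent outputs with $D_r=0$. The count of each subset equals its size.

**The case $h=m+1$.** Take three planar rays, each containing one closed side of a triangle. They meet pairwise and have count two. Form the direct sum of $m$ copies of the three cones, with the heights added. The count is $2m$, because ranks add across the summands. Any $m+1$ queries include two from one copy. Those two cones share a vector, so the queries admit $m$ slots.

**The count $2m-1$ for every $h$.** The case $m=1$ is trivial, so let $m,h\ge2$. Put

$$\eta=\frac{\pi}{h+1},\qquad\theta_i=i\eta\quad(0\le i\le h),\qquad u(\alpha)=(\cos\alpha,\sin\alpha).$$

Work in $\mathbb R^2\otimes\mathbb R^m$ with height $u\otimes p\mapsto u_1p_1+u_2p_2$. Use one query for each vector

$$p=(u(\theta_i),z),\qquad z\in\mathbb Z_{\ge0}^{m-2},\quad\textstyle\sum_j z_j\le2.$$

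There are $(h+1)\binom m2$ such vectors. Assign the generators

$$\bar O=\frac{u(\theta_i-\pi/2+\eta)\otimes p}{\sin\eta},\qquad\bar D=u(\theta_i+\pi/2)\otimes p,$$

which have heights one and zero. The cone contains a nonzero multiple of $u(\alpha)\otimes p$ exactly when $\alpha$, modulo $\pi$, lies outside

$$J_i=[\theta_i-\pi/2,\ \theta_i-\pi/2+\eta].$$

These closed arcs cover $\mathbb R/\pi\mathbb Z$ and have disjoint interiors.

Any $h$ queries omit some index $i$. If $\alpha$ is the midpoint of $J_i$, the $m$-dimensional subspace $u(\alpha)\otimes\mathbb R^m$ meets all their cones.

For the full set, each cone contains $u(\theta_i)\otimes p$. As a $2\times m$ matrix, this vector has a symmetric leading $2\times2$ block. One hyperplane therefore meets all cones, and $m^\star\le2m-1$.

Suppose that a subspace of dimension at most $2m-2$ meets all cones. Enlarge it to the kernel of a surjection $\Lambda$ onto $\mathbb R^2$. Write $\Lambda(u\otimes p)=A(p)u$, where the $2\times2$ matrix $A(p)$ is linear in $p$. Then $\det A(p)=0$ for every chosen $p$.

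For fixed $i$, this determinant is a polynomial of degree at most two in $z$. It vanishes at all nonnegative integer points of sum at most two, so it vanishes for all $z$. The quadratic form $\det A$ thus vanishes on $h+1\ge3$ distinct hyperplanes of $\mathbb R^m$, and is identically zero.

A linear space of singular $2\times2$ matrices has a common image line or a common kernel line. This follows from

$$\det(xy^\top+x'y'^\top)=\det(x,x')\det(y,y').$$

Surjectivity of $\Lambda$ excludes a common image line. Hence $A(p)=(Rp)\nu^\top$ for a surjection $R:\mathbb R^m\to\mathbb R^2$ and a vector $\nu\ne0$.

Choose $i$ such that the direction $\nu^\perp$ lies in $J_i$. A cone with this index can meet $\ker\Lambda$ only if $Rp=0$. The vectors $p$ with this index span a space of dimension $m-1$, whereas $\dim\ker R=m-2$. This contradiction gives $m^\star=2m-1$.

Finally, $G(m,h)$ is nonincreasing in $h$, which gives the statement for the remaining subset sizes. ∎

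### A.4 Proof of the exponential barrier

**Queries and targets.** Put $\sigma=(m-1)/2$. Define positive analytic functions $E_j(\tau)$ by

$$\prod_{i=0}^{m-1}\big(X+e^{\tau(i-\sigma)}\big)=\sum_{j=0}^mE_j(\tau)X^j.$$

The numbers $e^{\tau(i-\sigma)}$ are closed under inversion and have product one. Hence $E_j=E_{m-j}$ and $E_0=E_m=1$.

Let $\mathcal B$ be the set of vectors in $\{0,1\}^N$ with at most $m$ ones. The all-ones vector $\mathbf1$ is not in $\mathcal B$, since $N>m$. For $z\in\mathcal B\cup\{\mathbf1\}$ and $0<\tau\le1$, define

$$q(z,\tau)=\Big(\tau\big(z-\tfrac{\sigma}{m}\mathbf1\big),\ \log E_1(\tau),\dots,\log E_{\lfloor m/2\rfloor}(\tau)\Big)\in\mathbb R^d.$$

Assign the target outputs

$$F_z(\tau)=0\quad(z\in\mathcal B),\qquad F_{\mathbf1}(\tau)=\prod_{i=1}^m\tanh(i\tau/2).$$

The positive entries among the first $N$ coordinates determine $z$. They also determine $\tau$ when $z=\mathbf1$. Each query therefore has a well-defined target. The complement is one token with key zero and value $(-1)^m$.

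**Small subsets admit $m$ slots.** Fix $a\in\{0,1\}^N$ with exactly $m$ ones. For $1\le j\le m$, give slot $j$ the value $(-1)^{m-j}$ and a key whose first block is $ja$. The second block selects the coordinate equal to $\log E_j(\tau)$, and is zero for $j=m$.

At $q(z,\tau)$, slot $j$ has weight $E_j(\tau)X^j$, where $X=e^{\tau(\langle a,z\rangle-\sigma)}$. The complement supplies the term $j=0$. The output is

$$\prod_{i=0}^{m-1}\frac{X-e^{\tau(i-\sigma)}}{X+e^{\tau(i-\sigma)}}=\prod_{i=0}^{m-1}\tanh\frac{\tau(\langle a,z\rangle-i)}2.$$

For $z\in\mathcal B\setminus\{a\}$, the inner product lies in $\{0,\dots,m-1\}$, so the output is zero. For $z=\mathbf1$, it is $F_{\mathbf1}(\tau)$. This cache therefore meets every target with $z\ne a$. Any set of fewer than $\binom Nm$ queries omits some such $a$, and so admits $m$ slots.

**No finite cache meets all targets.** For any finite cache, with or without biases, the output at $q(z,\tau)$ has the form $\Phi(\tau z,\tau)$, where $\Phi$ is real analytic on $\mathbb R^{N+1}$. The coefficient of $\tau^m$ at $\tau=0$ is a polynomial $f(z)$ of degree at most $m$.

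Suppose that all targets are met for $0<\tau\le1$. Then $f=0$ on $\mathcal B$, while $f(\mathbf1)=m!/2^m$. Reduce $f$ by $z_i^2=z_i$, which preserves its values on $\{0,1\}^N$. Evaluating on $\mathcal B$ in order of increasing weight shows that every coefficient of the reduced polynomial is zero. Hence $f(\mathbf1)=0$, a contradiction.

**Reduction to a finite instance.** The real exponential field is o-minimal (Wilkie, 1996). In an o-minimal structure, the finite members of a definable family of sets have bounded size (van den Dries, 1998).

Apply this to the zero sets in $(0,1]$ of the error functions $\Phi(\tau z,\tau)-F_z(\tau)$, over all $z$ and all caches with at most $M$ slots and arbitrary biases. Each error is analytic on $\mathbb R$. There is therefore a number $K$ such that each error either vanishes identically or has at most $K$ zeros in $(0,1]$.

Protect the queries $q(z,\tau)$ for all $z\in\mathcal B\cup\{\mathbf 1\}$ and $K+1$ distinct values of $\tau$. A cache with at most $M$ slots that met these targets would meet all targets, which is impossible.

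It remains to supply an original group with these outputs. Let $q_1,\dots,q_n$ be the distinct protected queries. Choose $\kappa$ with distinct inner products $\langle q_r,\kappa\rangle$, and use the keys $\kappa,2\kappa,\dots,n\kappa$. The denominators are now fixed. The target equations are linear in the values, with the invertible Vandermonde matrix $(e^{j\langle q_r,\kappa\rangle})_{r,j}$. Solving them completes the instance. ∎

### A.5 Proof of the complete certificate bound

**Cited results.** We use three facts, where $b_k$ denotes the $k$th Betti number.

**(F1)** For a complex analytic set of pure dimension $e$, the fundamental classes of the irreducible components are independent in the Borel–Moore homology group $H^{\rm BM}_{2e}$ (Borel & Haefliger, 1961).

**(F2)** Let $Y$ be a Hausdorff limit of fibers of a bounded family of compact sets, definable in an o-minimal expansion of the real field. Then there are a fiber $Y'$ and $\delta>0$ such that, for every $k$,

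$$b_k(Y)\le\sum_{i=0}^kb_{k-i}(\Delta_i),\qquad \Delta_i=\Big\{(y_0,\dots,y_i)\in(Y')^{i+1}:\sum_{a<b}\|y_a-y_b\|^2\le\delta\Big\}$$

(Zell, 2005).

**(F3)** Consider a compact subset of an open box in $\mathbb R^n$, defined by $s$ weak inequalities. Suppose they have bounded degree in the coordinates and in a common Pfaffian chain of length $\ell$ and bounded degree. Then the total Betti number is at most $2^{\ell^2}(2sn)^{O(n+\ell)}$ (Zell, 1999).

A Pfaffian chain is a list of analytic functions in which each partial derivative of each function is a polynomial in the coordinates, that function, and its predecessors.

**From a minimal certificate to hypersurfaces.** Take an inclusion-minimal certificate with queries $1,\dots,h$. For each $s$, some cache $(\mathbf k_{sj},c_{sj})_j$ with at most $m$ slots preserves every query in the certificate except $s$. Its residual in Equation 1 is nonzero at $s$. Choose a linear functional $\xi$ on the value space that is nonzero on all $h$ of these residuals.

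Put $P=d+2$ and define

$$x_r=(q_r,\ \xi(O_r),\ Z_r\xi(D_r))\in\mathbb R^P,\qquad f_s(q,o,t)=\sum_je^{\sum_iq_i(\mathbf k_{sj})_i}\big(\xi(c_{sj})-o\big)-t.$$

The functions $f_s$ are entire on $\mathbb C^P$, and

$$f_s(x_r)=0\iff r\ne s. \tag{3}$$

Choose an open ellipsoid $\Omega=\{\omega<1\}\subset\mathbb C^P$, with $\omega$ a real quadratic polynomial, that contains all $x_r$. Make it thin in the imaginary directions. Its closure then lies in an open box on which every exponent in every $f_s$ has imaginary part in $(-1,1)$.

For indices $s_1,s_2,\dots$, define compact sets

$$A_0=\overline\Omega,\qquad A_j=\overline{A_{j-1}\cap\{f_{s_j}\ne0\}}\cap\{f_{s_j}=0\}.$$

Inside $\Omega$, this operation discards the irreducible components on which $f_{s_j}$ vanishes identically, and intersects the others with its zero set. Consequently, $A_j\cap\Omega$ is empty or complex analytic of pure dimension $P-j$. In particular, $A_{P+1}\cap\Omega$ is empty.

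**Lemma 6 (Component bound).** *For every choice of indices and every $j\le P$, the set $A_j\cap\Omega$ has at most $K=2^{O(m^2P^4)}$ irreducible components.*

*Proof.* Consider the family of compact sets

$$\big\{x\in\overline\Omega:\ \alpha_0\le\omega(x)\le\beta_0,\quad\alpha_i\le|f_{s_i}(x)|^2\le\beta_i\ \ (1\le i\le j)\big\}. \tag{4}$$

Let the parameters range over a bounded interval whose interior contains the ranges of all these functions. The family is globally subanalytic, and hence definable in an o-minimal structure.

We first show that $A_j$ and $A_j\cap\partial\Omega$, when nonempty, are Hausdorff limits of this family. Suppose that compact sets $Y_\nu\subset\overline\Omega$ converge to $Y$, and let $\psi$ be continuous. Let $\eta_\nu$ be the modulus of continuity of $\psi$ at the Hausdorff distance between $Y_\nu$ and $Y$. Then

$$Y_\nu\cap\{\alpha-\eta_\nu\le\psi\le\beta+\eta_\nu\}\ \longrightarrow\ Y\cap\{\alpha\le\psi\le\beta\}$$

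whenever the right side is nonempty. Thus a previously unused constraint in Equation 4 can be imposed on a limit, and the result is again a limit.

The set $A_i$ is the limit of $A_{i-1}\cap\{\alpha\le|f_{s_i}|^2\le\beta\}$, first as $\alpha\downarrow0$ and then as $\beta\downarrow0$. Limits of limits are limits, so induction on $i$ proves the claim for $A_j$. Imposing $\omega=1$ proves it for $A_j\cap\partial\Omega$.

Next apply (F2) to these two sets, with $k\le2P$. Each exponential $e^{u+\mathrm iv}$ has real and imaginary parts of bounded degree in

$$e^u,\qquad\tan(v/2),\qquad\cos^2(v/2).$$

These three functions form a Pfaffian chain of degree two when $|v|<1$. Equation 4 involves at most $mP$ exponentials. Each $\Delta_i$ therefore has $O(P^2)$ real variables, $O(P^2)$ inequalities of bounded degree, and a chain of length $O(mP^2)$. By (F3), the Betti numbers of both sets in degrees at most $2P$ are $2^{O(m^2P^4)}$.

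The pair $(A_j,A_j\cap\partial\Omega)$ is compact and subanalytic, so it is triangulable. Its relative homology is the Borel–Moore homology of $A_j\cap\Omega$. With $e=P-j$, fact (F1) and the exact sequence of the pair bound the number of components by

$$b_{2e}(A_j)+b_{2e-1}(A_j\cap\partial\Omega),$$

where $b_{-1}=0$. This proves the lemma. ∎

**Counting the queries.** We choose the indices adaptively. Let $h_j$ be the number of points $x_r$ in $A_j$. The points are distinct by Equation 3, so $h_0=h$.

If $h_j>0$, some irreducible component $W$ of $A_j\cap\Omega$ contains at least $h_j/K$ of the points. Choose $s_{j+1}$ with $x_{s_{j+1}}\in W$. By Equation 3, $f_{s_{j+1}}$ does not vanish identically on $W$, but it vanishes at every other $x_r$ in $W$. All those other points lie in $A_{j+1}$. Hence

$$h_j\le K(h_{j+1}+1).$$

The sequence reaches zero by step $P+1$. Therefore

$$h\le K+K^2+\dots+K^{P+1}=2^{O(m^2d^5)},$$

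which proves Theorem 5. ∎
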